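\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\WF}{\mathsf{WF}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\nrm}[1]{|\!|\!|#1|\!|\!|}
\newcounter{rem}
\newcommand{\rem}[1]{\medskip\noindent\refstepcounter{rem}\textbf{Remark \therem\ - #1:}}

\title{Asynchronous Iterative Waterfilling\\ Beyond the Worst-Carrier Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the asynchronous iterative waterfilling algorithm for the rate maximization game over the Gaussian frequency-selective interference channel, under power and spectral mask constraints. The known convergence condition, due to Scutari, Palomar and Barbarossa, replaces each normalized cross gain by its largest value over the carriers. For the same algorithm and schedules, we prove global convergence to a unique Nash equilibrium under a weaker condition. The gain matrices are bounded by a matrix common to all carriers plus a carrier-dependent excess, and we require that, in some weighted $\ell_s$ norm, the common part plus twice the largest excess be less than one. Neither coefficient can be lowered in general. On some networks with $Q$ users the admissible gains grow by a factor $(Q-2)/2$, and the condition covers games whose waterfilling mapping is not a contraction of the strategy set in any block-maximum norm. We then let the delays depend on the carrier and give a second sufficient condition, based on averages of per-carrier resolvents. For these more general schedules, continuous gain profiles and a number of carriers tending to infinity, it yields the exact interference threshold below which the algorithm converges for all noise spectra, power budgets and masks. The number of users is arbitrary.
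\end{abstract}

\section{Introduction and Motivation}

We consider $Q$ links that share $N$ Gaussian carriers and treat each other's signals as noise. Each link distributes its power over the carriers so as to maximize its own rate. Its best response is a waterfilling allocation, and the Nash Equilibria (NE) of the resulting game are the fixed points of the multiuser waterfilling mapping. The Iterative WaterFilling Algorithm (IWFA) lets the users repeat their best responses. The question addressed here is how much interference this procedure tolerates when the updates are uncoordinated and rely on outdated measurements.

The sequential IWFA was introduced by Yu, Ginis and Cioffi \cite{Yu}. Luo and Pang \cite{LP} proved its convergence under a spectral radius condition, and also for symmetric crosstalk. The simultaneous version was analyzed in \cite{PartII}. Asynchronous updates were studied by Shum, Leung and Sung \cite{Shum} and by Scutari, Palomar and Barbarossa \cite{SPB}. The main theorem of \cite{SPB}, which is our starting point, states that the totally asynchronous IWFA converges to a unique NE if
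\begin{equation}
\rho(\mb S^{\max})<1. \tag{C0}\label{C0}
\end{equation}
Here $\rho$ is the spectral radius, and $[\mb S^{\max}]_{qr}$ is the largest normalized gain from source $r$ to destination $q$ over the carriers that both users may use.

The overview \cite{Unified} brings the different approaches under one principle, namely contraction in a block-maximum norm. Later work extended this principle to multiple antennas \cite{MIMO} and to noisy measurements \cite{HG}; see also the accounts in \cite{HL,Wang}. To our knowledge, (\ref{C0}) is still the reference explicit condition for totally asynchronous updates. A carrier-by-carrier spectral radius test appears in \cite{PartI}, but it concerns uniqueness only, and Proposition \ref{P1} below shows that it does not imply convergence.

Condition (\ref{C0}) treats a receiver as if all its interferers peaked on the same carrier, which is far from true in a frequency-selective network. Our main result, Theorem \ref{T1}, lets the interferers be combined on each carrier \emph{before} the worst carrier is selected. It contains (\ref{C0}) as a special case, it can enlarge the admissible gains by a factor proportional to $Q$, and its constants are optimal (Proposition \ref{P1}). It cannot be obtained by finding a block-maximum norm in which waterfilling contracts the strategy set (Proposition \ref{P2}). The proof follows instead the ranges over which the powers can still vary, and shows that these ranges shrink.

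We then allow the measurements on different carriers to have different ages. Theorem \ref{T2} gives a sufficient condition for this model, and Theorem \ref{T3} is a converse. Together they determine, for continuous gain profiles in the limit of many carriers, the exact threshold for convergence under all noise spectra, budgets and masks. For a given channel and the carrier-independent delays of \cite{SPB}, we do not claim that either condition is necessary.

Several tools are classical. The nested sets come from Bertsekas and Tsitsiklis \cite{BT}, and the divergent schedules are in the spirit of Chazan and Miranker \cite{CM}. The fact that differences of power vectors sum to zero was already exploited in \cite{Yu}. We measure sets by an analogue of Peetre's $K$-functional \cite{BS}, with a splitting familiar from nonlinear interpolation \cite{Tartar}. Upper and lower envelopes are used as in the theory of mixed monotone operators \cite{GL}.

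Section \ref{S2} describes the model and the game. Section \ref{S3} presents the main theorem and discusses its sharpness. Section \ref{S4} deals with carrier-dependent delays, and Section \ref{S5} concludes. The proofs are in the appendices.

\section{System Model and Problem Formulation}\label{S2}

\subsection{System model}

The users form the set $\Omega=\{1,\dots,Q\}$, with $Q\ge2$. On carrier $k\in\{1,\dots,N\}$, let $H_{qr}(k)$ be the channel from source $r$ to destination $q$, path loss included, with $H_{qq}(k)\neq0$. Let $\sigma_q^2(k)>0$ be the noise variance. We use the normalized quantities
\[
\nu_q(k)\triangleq\frac{\sigma_q^2(k)}{|H_{qq}(k)|^2},\qquad
g_{qr}(k)\triangleq\frac{|H_{qr}(k)|^2}{|H_{qq}(k)|^2}\quad(r\ne q).
\]
User $q$ has a power budget $B_q>0$ and masks $p_q^{\max}(k)\in[0,\infty]$ with $\sum_kp_q^{\max}(k)\ge B_q$. Its strategy set is
\[
\PP_q\triangleq\Big\{\mb p_q\in\mathbb R^N:\ \sum_kp_q(k)=B_q,\quad 0\le p_q(k)\le p_q^{\max}(k)\ \ \forall k\Big\},
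\]
and $\PP\triangleq\prod_q\PP_q$. In \cite{SPB} the powers are normalized by the budgets. This changes all the gain matrices by one diagonal similarity and affects none of the conditions below.

\subsection{Problem formulation as a game}

In the game $\mathscr G$, user $q$ maximizes $\sum_k\log(1+p_q(k)/y_q(k))$ over $\PP_q$, where
\[
y_q(k)=\nu_q(k)+\sum_{r\ne q}g_{qr}(k)p_r(k).
\]
The maximizer is $\WF_q(\mb p_{-q})\triangleq\W_q(\mb y_q)$, with
\begin{equation}\label{wf}
\W_q(\mb y)(k)\triangleq\big[\mu_q(\mb y)-y(k)\big]_0^{p_q^{\max}(k)},\qquad \mb y\in\mathbb R^N .
\end{equation}
The brackets denote projection onto an interval, and the water level $\mu_q(\mb y)$ is the smallest number for which the entries sum to $B_q$. Any other such number gives the same allocation. The NE are the solutions of $\mb p_q=\WF_q(\mb p_{-q})$, $q\in\Omega$.

As in \cite{SPB}, let $\mathcal D_q$ be any set containing every carrier on which $\WF_q(\mb p_{-q})$ is nonzero for some feasible $\mb p_{-q}$. The full set $\{1,\dots,N\}$ is always allowed. The gain matrix $\mb G(k)\in\mathbb R_+^{Q\times Q}$ of carrier $k$ has entries
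\[
G_{qr}(k)\triangleq\begin{cases}g_{qr}(k),&\text{if } r\neq q\text{ and }k\in\mathcal D_q\cap\mathcal D_r,\\0,&\text{otherwise.}\end{cases}
\]
Thus $[\mb S^{\max}]_{qr}=\max_kG_{qr}(k)$. Inequalities and the positive part $(\cdot)^+$ are understood entrywise. For $s\in[1,\infty]$ and $\mb w>\mb 0$, we write $\|\mb x\|_{s,\mb w}\triangleq\|(x_q/w_q)_{q\in\Omega}\|_s$, and we use the same symbol for the induced matrix norm.

\section{Asynchronous Iterative Waterfilling}\label{S3}

User $q$ updates at the times in an infinite set $\mathcal T_q\subseteq\{0,1,2,\dots\}$. At time $n\in\mathcal T_q$ it perceives, on carrier $k$, the power that user $r$ had at time $\tau_r^q(n,k)\in\{0,\dots,n\}$. We assume that $\tau_r^q(n,k)\to\infty$ as $n\to\infty$ in $\mathcal T_q$. Any such schedule is called \emph{carrier-wise}. It is called \emph{standard} if $\tau_r^q(n,k)$ does not depend on $k$.

\begin{center}
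\begin{minipage}{0.92\textwidth}
\hrule\smallskip
\textbf{Algorithm 1: Asynchronous IWFA}
\smallskip\hrule\smallskip
Choose $\mb p^{(0)}\in\PP$ and $\alpha_q\in[0,1)$. For $n=0,1,\dots$ and $q\in\Omega$, set
\[
\mb p_q^{(n+1)}=\begin{cases}\alpha_q\mb p_q^{(n)}+(1-\alpha_q)\W_q(\mb y_q^{(n)}),&\text{if }n\in\mathcal T_q,\\ \mb p_q^{(n)},&\text{otherwise,}\end{cases}
\]
where $y_q^{(n)}(k)=\nu_q(k)+\sum_{r\ne q}g_{qr}(k)\,p_r^{(\tau_r^q(n,k))}(k)$.
\smallskip\hrule
\end{minipage}
\end{center}

With standard schedules this is the smoothed asynchronous IWFA of \cite{SPB}, and $\alpha_q=0$ gives its plain version. Our main result is the following.

\begin{theorem}\label{T1}
Assume that, for some $s\in[1,\infty]$, some $\mb w>\mb 0$ and some $\mb C\in\mathbb R_+^{Q\times Q}$ with zero diagonal,
\begin{equation}
\beta\triangleq\|\mb C\|_{s,\mb w}+2\max_k\big\|(\mb G(k)-\mb C)^+\big\|_{s,\mb w}<1. \tag{C1}\label{C1}
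\end{equation}
Then $\mathscr G$ has a unique NE $\mb p^\star$, and Algorithm 1 converges to it for every initial point, every choice of $\alpha_q\in[0,1)$ and every standard schedule.

Suppose moreover that all $\alpha_q=0$, that the delays $n-\tau_r^q$ are at most $T$, and that every user updates at least once in any $T$ consecutive steps. Then, with $\mb B=(B_q)_{q\in\Omega}$ and for every integer $m\ge0$,
\begin{equation}\label{rate}
|p_q^{(n)}(k)-p_q^\star(k)|\le 2w_qN^{1/s}\|\mb B\|_{s,\mb w}\,\beta^m,\qquad\forall n\ge(2m+1)T.
\end{equation}
\end{theorem}

\begin{proof}
The key point is a majorization inequality between the ranges of the powers before and after a waterfilling step (Lemma \ref{L2}). See Appendix \ref{A1}.
\end{proof}

Three choices of the parameters have a direct physical meaning.

\begin{corollary}\label{Cor1}
Condition (\ref{C1}) follows from (\ref{C0}). It also follows from either of the conditions
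\begin{align}
\frac1{w_q}\sum_{r\ne q}G_{qr}(k)w_r&<\frac12,\qquad\forall q,\ \forall k,\label{row}\\
\frac1{w_r}\sum_{q\ne r}G_{qr}(k)w_q&<\frac12,\qquad\forall r,\ \forall k,\label{col}
\end{align}
where $\mb w$ is any positive vector.
\end{corollary}

\begin{proof}
Under (\ref{C0}), take $\mb C=\mb S^{\max}$, $s=\infty$ and $\mb w=(\mb I-\mb S^{\max})^{-1}\mb 1$. For (\ref{row}), take $\mb C=\mb 0$ and $s=\infty$. For (\ref{col}), take $\mb C=\mb 0$, $s=1$ and the weights $1/w_q$.
\end{proof}

Condition (\ref{row}) limits the interference received on each single carrier, and (\ref{col}) limits the interference generated on it. The next example measures the gain over (\ref{C0}) and shows that the coefficients in (\ref{C1}) are optimal.

\begin{proposition}\label{P1}
Let $N\ge2$, $Q=N+2$ and $\gamma,\epsilon\ge0$. Let $\bs\Pi$ be the cyclic shift, with $\Pi_{qr}=1$ if $r\equiv q+1\pmod Q$ and $\Pi_{qr}=0$ otherwise. Consider the game with gains $\mb G(k)=\gamma\bs\Pi^{N+1}+\epsilon\bs\Pi^k$, with $\nu_q(k)=1$, $B_q=N$ and no masks. If $\gamma+2(1-1/N)\epsilon=1$, then Algorithm 1 with $\alpha_q=0$ fails to converge for some initial point and some standard schedule with bounded delays.
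\end{proposition}

\begin{proof}See Appendix \ref{A2}.\end{proof}

\rem{Comparison with (\ref{C0}) and optimality of the constants}
In this network the uniform allocation is an NE, so the sets $\mathcal D_q$ must be full, and $\rho(\mb S^{\max})=\gamma+N\epsilon$. The choice $\mb C=\gamma\bs\Pi^{N+1}$, $\mb w=\mb 1$ gives $\beta=\gamma+2\epsilon$ for every $s$. For $\gamma=0$, condition (\ref{C0}) requires $\epsilon<1/(Q-2)$, whereas (\ref{C1}) holds for all $\epsilon<1/2$.

Taking $\epsilon=0$ in Proposition \ref{P1} shows that the coefficient $1$ in (\ref{C1}) cannot be lowered. Taking $\gamma=0$ and $N$ large shows that the coefficient $2$ cannot be replaced by a smaller absolute constant. Both statements hold for each $s$. Note also that, for $N\ge3$ and $\epsilon>0$, the failure occurs although $\rho(\mb G(k))=\gamma+\epsilon<1$ on every carrier.

\medskip
A block-maximum norm has the form $\max_q\|\mb p_q\|_{(q)}$, where the $\|\cdot\|_{(q)}$ are arbitrary norms on $\mathbb R^N$. Theorem \ref{T1} applies to games in which the mapping $\WF=(\WF_q)_{q\in\Omega}$ is far from contractive in all of them.

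\begin{proposition}\label{P2}
For every $g\in(0,1/2)$ and every $Q=N\ge2$, there is a game that satisfies (\ref{C1}) with $\beta=2g$ and for which the Lipschitz constant of $\WF$ on $\PP$ is at least $\frac g2\lfloor g(Q-1)/2\rfloor$ in every block-maximum norm.
\end{proposition}

\begin{proof}See Appendix \ref{A2}.\end{proof}

\rem{Checking the condition}
For fixed $s$, minimizing $\beta$ is a convex problem in the variables $u_q=\ln w_q$ and $\tilde C_{qr}=C_{qr}w_r/w_q$. Indeed, the entries $(G_{qr}(k)e^{u_r-u_q}-\tilde C_{qr})^+$ are convex, and the $\ell_s$ operator norm is convex and monotone on nonnegative matrices.

\rem{Rayleigh fading interferers}
Suppose that $N\ge2$, that the $\nu_q$ are flat and that there are no masks, so that the $\mathcal D_q$ must be full. Let $g_{qr}(k)=\epsilon X_{qr}(k)$, with independent unit-mean exponential variables $X_{qr}(k)$. We have $\Pr\{\max_kX_{qr}(k)<\frac12\ln N\}\le e^{-\sqrt N}$. Hence, with probability at least $1-Q^2e^{-\sqrt N}$, condition (\ref{C0}) requires
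\[
\epsilon<\frac{2}{(Q-1)\ln N}.
\]
On the other hand, $\mathbb E e^{X/2}=2$ gives $\Pr\{\sum_{r\ne q}X_{qr}(k)\ge2Q\ln2+4\ln(QN)\}\le(QN)^{-2}$. Hence, with probability at least $1-1/(QN)$, condition (\ref{row}) holds whenever
\[
\epsilon\le\frac1{4Q\ln2+8\ln(QN)}.
\]
The product of $Q$ and $\ln N$ is thus replaced by their sum.

\rem{Sequential and simultaneous IWFAs}
These algorithms are standard schedules with $T=Q$ and $T=1$, respectively. By (\ref{rate}), both converge geometrically under (\ref{C1}).

\section{Carrier-Dependent Delays: The Exact Wideband Threshold}\label{S4}

A receiver that scans the band measures different carriers at different times. We now give a condition suited to this situation. If $\rho(\mb G(k))<1$, let
\[
\mb L(k)\triangleq\mb G(k)(\mb I-\mb G(k))^{-1}=\mb G(k)+\mb G(k)^2+\cdots .
\]
This matrix accumulates the interference along all chains of users on carrier $k$. For a family $\mathcal A=(\mathcal A_1,\dots,\mathcal A_Q)$ of nonempty sets of carriers, define the averaged matrix
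\[
[\mb M(\mathcal A)]_{qr}\triangleq\frac1{|\mathcal A_q|}\sum_{k\in\mathcal A_q\cap\mathcal A_r}L_{qr}(k),\qquad q,r\in\Omega .
\]

\begin{theorem}\label{T2}
Assume that
\begin{equation}
\max_k\rho(\mb G(k))<1\qquad\text{and}\qquad\max_{\mathcal A}\rho(\mb M(\mathcal A))<1. \tag{C2}\label{C2}
\end{equation}
Then $\mathscr G$ has a unique NE, and Algorithm 1 converges to it for every initial point, every choice of $\alpha_q\in[0,1)$ and every standard schedule. If (\ref{C2}) holds with the full sets $\mathcal D_q=\{1,\dots,N\}$, the same is true for every carrier-wise schedule.
\end{theorem}

\begin{corollary}\label{Cor2}
Condition (\ref{C2}) holds if, for some $s$ and $\mb w$, all carriers satisfy $\rho(\mb G(k))<1$ and $\|\mb L(k)\|_{s,\mb w}<1$. In particular, it holds if (\ref{C1}) holds with $\mb C=\mb 0$.
\end{corollary}

\begin{proof}Both statements are proved in Appendix \ref{A3}.\end{proof}

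Conversely, a violation of (\ref{C2}) produces oscillations once the gains are slightly increased and each gain pattern occurs on enough carriers.

\begin{theorem}\label{T3}
Let $\mb G(1),\dots,\mb G(N)$ be nonnegative $Q\times Q$ matrices with zero diagonal that violate (\ref{C2}), and let $t>1$. There is an integer $m_0$ with the following property. Consider any $Q$-user channel, with gains $\mb G'(j)=[g'_{qr}(j)]$, that has disjoint sets $J_1,\dots,J_N$ of $m_0$ carriers each such that
\[
\mb G'(j)\ge t\,\mb G(k),\qquad\forall j\in J_k,\ \forall k .
\]
Then there are noise spectra, budgets, masks, an initial point and a carrier-wise schedule with bounded delays for which Algorithm 1 with $\alpha_q=0$ does not converge.
\end{theorem}

This is the situation when a fixed frequency response is sampled more and more finely.

\begin{corollary}\label{Cor3}
Let $\bs\Gamma(f)$, $f\in[0,1]$, be a continuous family of nonnegative $Q\times Q$ matrices with zero diagonal. For $t>0$, consider the channel with the $N$ gain matrices $t\bs\Gamma(k/N)$. Let $t_N$ be the supremum of the $t$ for which these matrices satisfy (\ref{C2}), and let $t^\star\triangleq\inf_Nt_N$. Then $t_N\to t^\star$, and:
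\begin{enumerate}
\item[(i)] if $t<t^\star$, Algorithm 1 converges to a unique NE for all $N$, noise spectra, budgets, masks, initial points and carrier-wise schedules;
\item[(ii)] if $t>t^\star$, then for every sufficiently large $N$, Algorithm 1 with $\alpha_q=0$ fails to converge for some noise spectra, budgets, masks, initial point and carrier-wise schedule.
\end{enumerate}
\end{corollary}

\begin{proof}Both statements are proved in Appendix \ref{A4}.\end{proof}

\rem{The two conditions are complementary}
For a flat channel $\mb G(k)=\mb S$, condition (\ref{C1}) holds when $\rho(\mb S)<1$, whereas (\ref{C2}) needs $\rho(\mb S)<1/2$. For $Q=N=2$, with $G_{12}(1)=a$, $G_{21}(2)=b$ and no other coupling, (\ref{C2}) reads $ab<4$. Here (\ref{C1}) needs $ab<1$, since $\beta\ge\rho(\mb S^{\max})$ when $N=2$.

\rem{Standard schedules in hopping networks}
The oscillations of Theorem \ref{T3} also occur under standard schedules, in a larger network. Take a prime $P$ exceeding the numbers of users and carriers, and replace user $q$ by copies $(q,i)$, $i\in\mathbb Z_P$. On carrier $j$, let $(r,i')$ interfere with $(q,i)$, with gain $g'_{qr}(j)$, exactly when $r\ne q$ and $i-qj\equiv i'-rj\pmod P$. Each carrier then holds $P$ disjoint copies of the original interference pattern, and two users interact on at most one carrier. Hence all the copies can follow a given carrier-wise trajectory of the original network under a standard schedule.

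\section{Conclusion}\label{S5}

We have shown that the totally asynchronous IWFA converges under condition (\ref{C1}), which contains the worst-carrier condition of \cite{SPB}, can be weaker by a factor proportional to the number of users, and has optimal constants. For carrier-dependent delays and continuous gain profiles, condition (\ref{C2}) gives the exact wideband threshold for convergence under all noise spectra, budgets and masks. The corresponding exact threshold for standard schedules is not determined here.

\bigskip
\noindent\textbf{\Large Appendix}
\appendix

\section{Proof of Theorem \ref{T1}}\label{A1}

Let $\PP_q^{\rm eff}$ be the set of vectors in $\PP_q$ that vanish outside $\mathcal D_q$. It contains all the values of $\WF_q$. Setting the masks of user $q$ to zero outside $\mathcal D_q$ does not change its response to feasible strategies, because the same water level still meets the budget. We make this change here and in Appendix \ref{A3}. Then, with $\mb G_{qr}\triangleq\operatorname{diag}(G_{qr}(k))_k$,
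\begin{equation}\label{eff}
\WF_q(\mb p_{-q})=\W_q\Big(\bs\nu_q+\sum_{r\ne q}\mb G_{qr}\mb p_r\Big)\qquad\text{if }\mb p_r\in\PP_r^{\rm eff}\text{ for all }r\ne q .
\end{equation}

\noindent\textbf{Properties of the waterfilling mapping.}
We drop the index $q$ and write $\phi_k(x)=[x]_0^{p^{\max}(k)}$. This function is nondecreasing and $1$-Lipschitz. By (\ref{wf}),
\begin{equation}\label{level}
\mb y\le\mb y'\ \Rightarrow\ \mu(\mb y)\le\mu(\mb y'),\qquad\qquad\mu(\mb y+c\mb 1)=\mu(\mb y)+c .
\end{equation}
In particular, $\mu$ and $\W$ are continuous. Let $\osc(\mb x)\triangleq\max_kx(k)-\min_kx(k)$. For a nonempty compact set $K\subset\mathbb R^N$, let $\mb d(K)$ be the vector of its ranges, with entries $\max_{\mb x\in K}x(k)-\min_{\mb x\in K}x(k)$.

\begin{lemma}\label{L1}
(a) For all $\mb y,\mb y'$, we have $\osc(\W(\mb y)-\W(\mb y'))\le\osc(\mb y-\mb y')$.

(b) For every nonempty compact set $\mathcal Y\subset\mathbb R^N$,
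\[
\|\mb d(\W(\mathcal Y))\|_1\le\|\mb d(\mathcal Y)\|_1+\max_{\mb y,\mb y'\in\mathcal Y}\mb 1^T(\mb y-\mb y').
\]
\end{lemma}

\begin{proof}
(a) Put $\mb x=\W(\mb y)-\W(\mb y')$, $\mb u=\mb y-\mb y'$ and $\delta=\mu(\mb y)-\mu(\mb y')$. Each $x(k)$ lies between $0$ and $\delta-u(k)$, and $\mb 1^T\mb x=0$. If $\mb x\ne\mb 0$, its largest entry $x(k)$ is positive and its smallest entry $x(l)$ is negative. Thus $x(k)\le\delta-u(k)$ and $x(l)\ge\delta-u(l)$, which gives $x(k)-x(l)\le u(l)-u(k)$.

(b) Let $\mb y^+$ and $\mb y^-$ maximize and minimize $\mu$ over $\mathcal Y$. Let $\bar y(k)$ and $\underline y(k)$ be the largest and smallest values of $y(k)$ over $\mathcal Y$. For every $\mb y\in\mathcal Y$,
\begin{align*}
\W(\mb y)(k)&\le\phi_k\big(\mu(\mb y^+)-\underline y(k)\big)\le\W(\mb y^+)(k)+y^+(k)-\underline y(k),\\
\W(\mb y)(k)&\ge\phi_k\big(\mu(\mb y^-)-\bar y(k)\big)\ge\W(\mb y^-)(k)+y^-(k)-\bar y(k).
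\end{align*}
Subtract the two bounds and sum over $k$. The terms $\W(\mb y^+)$ and $\W(\mb y^-)$ cancel, since both vectors sum to the budget.
\end{proof}

\noindent\textbf{A measure of the size of a set.}
Call a nonempty compact set \emph{balanced} if $\mb 1^T\mb x$ is constant on it. For $b\ge0$, let $\mathcal Z(b)\triangleq\{\mb z:\mb 1^T\mb z=0,\ \osc(\mb z)\le b\}$. For a balanced set $K$ and $j\in\{1,\dots,N\}$, define
\[
\Phi_j(K)\triangleq\inf\big\{\|\mb d(K')\|_1+2jb:\ K'\text{ balanced},\ b\ge0,\ K\subseteq K'+\mathcal Z(b)\big\}.
\]
For $\mb a\in\mathbb R_+^N$, let $\Sigma_j(\mb a)$ be the sum of its $j$ largest entries. It satisfies
\begin{equation}\label{kyfan}
\Sigma_j(\mb a)=\min_{c\ge0}\Big\{jc+\sum_k(a(k)-c)^+\Big\},
\end{equation}
the minimum being attained at the $j$-th largest entry. We shall use three elementary facts:
\begin{equation}\label{facts}
\Sigma_j(\mb d(K))\le\Phi_j(K),\qquad\Phi_j(\operatorname{conv}K)=\Phi_j(K),\qquad\Phi_j(\PP_q^{\rm eff})\le2jB_q .
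\end{equation}
The first holds because $\|\mb z\|_\infty\le b$ on $\mathcal Z(b)$, so that $\mb d(K)\le\mb d(K')+2b\mb 1$. For the second, replace $K'$ by its convex hull. For the third, take $K'=\{(B_q/N)\mb 1\}$ and $b=B_q$.

\begin{lemma}\label{L2}
Let $\mb E(k)\triangleq(\mb G(k)-\mb C)^+$. Fix $q$ and balanced sets $K_r$, $r\ne q$, and put
\[
K^+=\W_q\Big(\bs\nu_q+\sum_{r\ne q}\mb G_{qr}K_r\Big),\qquad Y(k)=\sum_{r\ne q}E_{qr}(k)\,d(K_r)(k).
\]
Then, for every $j$,
\[
\Phi_j(K^+)\le\sum_{r\ne q}C_{qr}\Phi_j(K_r)+2\Sigma_j(\mb Y).
\]
\end{lemma}

\begin{proof}
Write $\mb G_{qr}=\mb F_{qr}+\mb E_{qr}$, where these diagonal matrices have entries $F_{qr}(k)=\min\{G_{qr}(k),C_{qr}\}$ and $E_{qr}(k)$. Fix $c\ge0$ and inclusions $K_r\subseteq K_r'+\mathcal Z(b_r)$ with $K_r'$ balanced.

The set $\sum_r\mb E_{qr}K_r$ lies in a box with sides $Y(k)$. Let $\mathcal U$ be the concentric box with sides $(Y(k)-c)^+$. Given $\mb x_r\in K_r$, we can write $\sum_r\mb E_{qr}\mb x_r=\mb u'+\mb u''$ with $\mb u'\in\mathcal U$ and $\|\mb u''\|_\infty\le c/2$. We can also write $\mb x_r=\mb x_r'+\mb z_r$ with $\mb x'_r\in K_r'$ and $\mb z_r\in\mathcal Z(b_r)$. Hence $\bs\nu_q+\sum_r\mb G_{qr}\mb x_r=\mb y'+\mb y''$, where
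\[
\mb y'\in\mathcal Y\triangleq\bs\nu_q+\sum_r\mb F_{qr}K_r'+\mathcal U,\qquad\mb y''=\sum_r\mb F_{qr}\mb z_r+\mb u''.
\]
Since $\min_kz_r(k)\le0\le\max_kz_r(k)$ and $0\le F_{qr}(k)\le C_{qr}$, we have $\osc(\mb F_{qr}\mb z_r)\le C_{qr}b_r$. Therefore $\osc(\mb y'')\le b\triangleq\sum_rC_{qr}b_r+c$, and Lemma \ref{L1}(a) gives
\[
K^+\subseteq\W_q(\mathcal Y)+\mathcal Z(b).
\]

The set $\W_q(\mathcal Y)$ is balanced, and we bound its ranges by Lemma \ref{L1}(b). Put $\eta=\sum_k(Y(k)-c)^+$. First,
\[
\|\mb d(\mathcal Y)\|_1\le\sum_r\sum_kF_{qr}(k)\,d(K_r')(k)+\eta .
\]
Next, for $\mb x,\tilde{\mb x}\in K_r'$ we have $\mb 1^T\mb F_{qr}(\mb x-\tilde{\mb x})=\mb 1^T(\mb F_{qr}-C_{qr}\mb I)(\mb x-\tilde{\mb x})$, because $K'_r$ is balanced. Consequently,
\[
\max_{\mb y,\tilde{\mb y}\in\mathcal Y}\mb 1^T(\mb y-\tilde{\mb y})\le\sum_r\sum_k\big(C_{qr}-F_{qr}(k)\big)\,d(K_r')(k)+\eta .
\]
Adding the two bounds, we get $\|\mb d(\W_q(\mathcal Y))\|_1\le\sum_rC_{qr}\|\mb d(K'_r)\|_1+2\eta$. It follows that
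\[
\Phi_j(K^+)\le\sum_rC_{qr}\big(\|\mb d(K_r')\|_1+2jb_r\big)+2(\eta+jc).
\]
Take the infimum over the pairs $(K_r',b_r)$ and over $c$, and use (\ref{kyfan}).
\end{proof}

We now prove the theorem in two steps.

\medskip\noindent\emph{Step 1: the nested sets shrink geometrically.} Define
\[
\mathcal X_q(0)=\PP_q^{\rm eff},\qquad\mathcal X_q(m+1)=\operatorname{conv}\WF_q\Big(\prod_{r\ne q}\mathcal X_r(m)\Big).
\]
These sets are nonempty, compact and convex, and by induction they decrease with $m$. Let $\mb d_q^m=\mb d(\mathcal X_q(m))$ and $Y_q^m(k)=\sum_rE_{qr}(k)d_r^m(k)$. Denoting by $\downarrow$ the nonincreasing rearrangement, define nonincreasing vectors in $\mathbb R^N_+$ by
\[
\mb f_q^0=2B_q\mb 1,\qquad\mb f_q^{m+1}=\sum_rC_{qr}\mb f_r^m+2(\mb Y_q^m)^\downarrow .
\]
The function $\Sigma_j$ is additive on nonincreasing vectors. Hence (\ref{eff}), (\ref{facts}) and Lemma \ref{L2} give, by induction on $m$,
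\[
\Sigma_j(\mb d_q^m)\le\Phi_j(\mathcal X_q(m))\le\Sigma_j(\mb f_q^m),\qquad j=1,\dots,N .
\]
If two nonnegative vectors satisfy $\Sigma_j(\mb a)\le\Sigma_j(\mb a')$ for all $j$, then $\|\mb a\|_s\le\|\mb a'\|_s$ (weak majorization, see \cite{MOA}). Thus $\|\mb d_q^m\|_s\le\|\mb f_q^m\|_s$.

For an array $\mb a=(a_q(k))_{q,k}$, let $\nrm{\mb a}$ be the $\ell_s$ norm of all the numbers $a_q(k)/w_q$. Computing it user by user shows that $\nrm{\mb d^m}\le\nrm{\mb f^m}$, and that rearranging the entries of a user leaves it unchanged. Computing it carrier by carrier shows that applying a matrix $\mb A(k)$ on each carrier multiplies it by at most $\max_k\|\mb A(k)\|_{s,\mb w}$. Therefore
\[
\nrm{\mb f^{m+1}}\le\|\mb C\|_{s,\mb w}\nrm{\mb f^m}+2\max_k\|\mb E(k)\|_{s,\mb w}\nrm{\mb d^m}\le\beta\,\nrm{\mb f^m},
\]
and so
\begin{equation}\label{shrink}
d_q^m(k)\le w_q\beta^m\nrm{\mb f^0}=2w_qN^{1/s}\|\mb B\|_{s,\mb w}\,\beta^m .
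\end{equation}
The sets $\mathcal X(m)=\prod_q\mathcal X_q(m)$ thus intersect in a single point $\mb p^\star$. Since $\WF(\mb p^\star)$ also lies in all of them, $\mb p^\star$ is an NE. By induction, every NE lies in all the $\mathcal X(m)$, so there is no other.

\medskip\noindent\emph{Step 2: the iterates approach every $\mathcal X(m)$.}
We show by induction on $m$ that $\delta_n\triangleq\operatorname{dist}(\mb p_q^{(n)},\mathcal X_q(m))$ tends to zero for each $q$. For $n\in\mathcal T_q$, let $\varepsilon_n$ be the distance from $\W_q(\mb y_q^{(n)})$ to $\mathcal X_q(m)$. Under a standard schedule, this vector is $\WF_q$ evaluated at earlier iterates. If $m=0$, then $\varepsilon_n=0$. If $m>0$, then $\varepsilon_n\to0$, by the induction hypothesis, the assumption $\tau_r^q\to\infty$ and the uniform continuity of $\WF_q$.

By convexity, $\delta_{n+1}\le\alpha_q\delta_n+(1-\alpha_q)\varepsilon_n$ for $n\in\mathcal T_q$, while $\delta_{n+1}=\delta_n$ otherwise. As $\mathcal T_q$ is infinite, $\delta_n\to0$. Together with (\ref{shrink}), this proves that $\mb p^{(n)}\to\mb p^\star$.

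Under the additional assumptions, $\mb p^{(n)}\in\mathcal X(0)$ for $n\ge T$. Suppose that $\mb p^{(n)}\in\mathcal X(m)$ for $n\ge(2m+1)T$. All updates made from time $(2m+2)T$ on use only such iterates. Hence $\mb p^{(n)}\in\mathcal X(m+1)$ for $n\ge(2m+3)T$, and (\ref{rate}) follows from (\ref{shrink}).\qed

\section{Proof of Propositions \ref{P1} and \ref{P2}}\label{A2}

\noindent\textbf{Proposition \ref{P1}.}
All users update at every step and follow a common trajectory $\mb p_q^{(n)}=\mb 1+\mb x^{(n)}$, with $\mb 1^T\mb x^{(n)}=0$. At step $n$ we choose times $n_0,\dots,n_N\le n$. Each user $q$ reads user $q+N+1$ at time $n_0$, and user $q+l$ at time $n_l$ for $1\le l\le N$. This is a standard schedule. The update is
\begin{equation}\label{lin}
x^{(n+1)}(k)=-\gamma x^{(n_0)}(k)-\epsilon\Big(1-\frac1N\Big)x^{(n_k)}(k)+\frac\epsilon N\sum_{l\ne k}x^{(n_l)}(l),
\end{equation}
provided that all these numbers are at least $-1$. The absolute values of the coefficients in (\ref{lin}) sum to one. Hence, if $\|\mb x^{(0)}\|_\infty\le1$, all iterates obey the same bound and (\ref{lin}) always applies.

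Take such an $\mb x^{(0)}$ with $\eta\triangleq\min_k|x^{(0)}(k)|>0$. Then $\mb x^{(1)}=-(\gamma+\epsilon)\mb x^{(0)}$, so every coordinate has range at least $\eta$ over the initial round $\{0,1\}$. Each later round consists of $2N$ steps, two for each $k$. In these two steps we choose $n_0,\dots,n_N$ in the preceding round so as to maximize, and then to minimize, the right side of (\ref{lin}). Its $N+1$ terms are chosen independently, so the two values differ by at least $\eta$. Every coordinate therefore has range at least $\eta$ in every round.\qed

\medskip\noindent\textbf{Proposition \ref{P2}.}
Indices are taken modulo $Q$. For $r\ne q$, let $g_{qr}(k)=g$ if $k=q$, and $g_{qr}(k)=0$ otherwise. With full sets $\mathcal D_q$, $s=1$, $\mb w=\mb 1$ and $\mb C=\mb 0$, we have $\beta=2g$. Set
\[
B_q=Q,\quad\nu_q(q)=1,\quad p_q^{\max}(q)=\infty,\qquad\nu_q(q+i)=Q+i,\quad p_q^{\max}(q+i)=1\quad(1\le i<Q).
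\]
User $q$ receives the interference $I=g\sum_{r\ne q}p_r(q)\in[0,g(Q-1)]$ on carrier $q$, and none elsewhere. The level $Q+1+I/2$ meets its budget, with the powers $Q-I/2$ on carrier $q$ and $[I/2+1-i]_0^1$ on carrier $q+i$.

Let $1\le i\le\ell\triangleq\lfloor g(Q-1)/2\rfloor$. The value $I=2i-1$ is attained in the relative interior of $\PP$, by taking $p_r(k)=(2i-1)/(g(Q-1))$ for all $k\ne r$. There, the response on carrier $q+i$ has derivative $1/2$ with respect to $I$.

Let $\kappa$ be a Lipschitz constant of $\WF$ in a block-maximum norm, and put
\[
h_r(k)\triangleq\max\{x(k):\ \mb 1^T\mb x=0,\ \|\mb x\|_{(r)}\le1\}>0 .
\]
Perturb each $\mb p_r$, $r\ne q$, by $\varepsilon$ times a vector attaining $h_r(q)$, with $\varepsilon>0$ small. The response of user $q$ changes by a zero-sum vector of norm at most $\kappa\varepsilon$. Its entry $q+i$ then gives
\[
\kappa\,h_q(q+i)\ge\frac g2\sum_{r\ne q}h_r(q).
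\]
Summing over $q$ and over $i\le\ell$, we obtain $\kappa h\ge(g\ell/2)h$, where $h=\sum_q\sum_{k\ne q}h_q(k)>0$.\qed

\section{Proof of Theorem \ref{T2} and Corollary \ref{Cor2}}\label{A3}

A square matrix is a $K$-matrix if its off-diagonal entries are nonpositive and all its principal minors are positive. We use two standard facts \cite[Ch.~6]{BP}: a $K$-matrix has a nonnegative inverse, and $\mb I-\mb M$ is a $K$-matrix whenever $\mb M\ge\mb 0$ and $\rho(\mb M)<1$.

\begin{lemma}\label{L3}
Assume (\ref{C2}). Let $\theta_q(k)\in[0,1]$, and suppose that each $q$ has some $k$ with $\theta_q(k)=1$. With $\bs\Theta(k)=\operatorname{diag}(\theta_q(k))_q$, the matrix
\[
\mb Z(\theta)\triangleq\sum_k\big(\bs\Theta(k)-\bs\Theta(k)\mb L(k)\bs\Theta(k)\big)
\]
is a $K$-matrix.
\end{lemma}

\begin{proof}
We use induction on the number of entries of $\theta$ in $(0,1)$. If there are none, let $\mathcal A_q=\{k:\theta_q(k)=1\}$. Then $\mb Z=\operatorname{diag}(|\mathcal A_q|)(\mb I-\mb M(\mathcal A))$ is a $K$-matrix.

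Otherwise, regard one such entry $x=\theta_q(k)$ as a variable. By induction, $\mb Z$ is a $K$-matrix at $x=0$ and at $x=1$. Principal minors that avoid the index $q$ do not depend on $x$. A principal minor on the indices $S\cup\{q\}$, with $q\notin S$, equals
\[
\det(\mb Z_{SS})\big(Z_{qq}-\mb Z_{qS}\mb Z_{SS}^{-1}\mb Z_{Sq}\big).
\]
Here $\mb Z_{SS}$ is a $K$-matrix independent of $x$, and $Z_{qq}$ is concave in $x$. The entries of $-\mb Z_{qS}$ and $-\mb Z_{Sq}$ are affine in $x$ with nonnegative coefficients, so the subtracted term is convex. The minor is thus concave in $x$. Being positive at both endpoints, it is positive on $[0,1]$.
\end{proof}

\noindent\emph{Step 1: envelopes.}
Let $\underline p_q(k)$ and $\bar p_q(k)$ be the lower and upper limits of $p_q^{(n)}(k)$, and let $d_q(k)$ be their difference. Define
\[
\underline{\mb y}_q=\bs\nu_q+\sum_r\mb G_{qr}\underline{\mb p}_r,\qquad
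\bar{\mb y}_q=\bs\nu_q+\sum_r\mb G_{qr}\bar{\mb p}_r,\qquad
\Delta_q=\mu_q(\bar{\mb y}_q)-\mu_q(\underline{\mb y}_q),
\]
and $Y_q(k)=\bar y_q(k)-\underline y_q(k)$. In terms of vectors indexed by the users, $\mb Y(k)=\mb G(k)\mb d(k)$. By (\ref{level}), $0\le\Delta_q\le\max_kY_q(k)$.

Every limit point of the responses $\W_q(\mb y_q^{(n)})$ has the form $\W_q(\mb y)$ with $\underline{\mb y}_q\le\mb y\le\bar{\mb y}_q$. For full sets $\mathcal D_q$ and a carrier-wise schedule, this follows from continuity. For general $\mathcal D_q$ and a standard schedule we also use (\ref{eff}), noting that the limit points of $\mb p_r^{(n)}$ lie in $\PP_r^{\rm eff}$. Averaging with $\alpha_q<1$ cannot raise an upper limit or reduce a lower one. Hence, by (\ref{level}),
\begin{equation}\label{env}
\phi_k\big(\mu_q(\underline{\mb y}_q)-\bar y_q(k)\big)\le\underline p_q(k)\le\bar p_q(k)\le\phi_k\big(\mu_q(\bar{\mb y}_q)-\underline y_q(k)\big).
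\end{equation}

\noindent\emph{Step 2: one carrier at a time.}
Let $e_q(k)=\W_q(\bar{\mb y}_q)(k)-\W_q(\underline{\mb y}_q)(k)$, so that $\sum_ke_q(k)=0$. We claim that there is $\theta_q(k)\in[0,1]$, equal to one when $Y_q(k)\ge\Delta_q$, such that
\begin{equation}\label{theta}
d_q(k)\le Y_q(k)+\theta_q(k)\Delta_q,\qquad\theta_q(k)\big(\Delta_q-Y_q(k)\big)\le e_q(k).
\end{equation}
Put $a=\mu_q(\underline{\mb y}_q)-\bar y_q(k)$ and drop the indices. By (\ref{env}) and the definition of $e$,
\[
d\le\phi(a+Y+\Delta)-\phi(a)\le Y+\Delta,\qquad e=\phi(a+\Delta)-\phi(a+Y).
\]
If $Y\ge\Delta$, then $\theta=1$ satisfies (\ref{theta}), because $\phi$ is $1$-Lipschitz.

If $Y<\Delta$, take $\theta=e/(\Delta-Y)\in[0,1]$. Only the first inequality in (\ref{theta}), for $\theta<1$, needs a proof. The function $\phi$ has slope one on a single interval and slope zero elsewhere. Since $\theta<1$, that interval does not contain $[a+Y,a+\Delta]$. So $\phi$ is constant on $[a,a+Y]$ or on $[a+\Delta,a+\Delta+Y]$, and $d\le Y+e\le Y+\theta\Delta$.

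\medskip\noindent\emph{Step 3: conclusion.}
Since $(\mb I-\mb G(k))^{-1}\ge\mb 0$, the first inequality in (\ref{theta}) gives
\begin{equation}\label{res}
\mb d(k)\le(\mb I-\mb G(k))^{-1}\bs\Theta(k)\bs\Delta,\qquad\mb Y(k)\le\mb L(k)\bs\Theta(k)\bs\Delta .
\end{equation}
Summing the second inequality in (\ref{theta}) over $k$ and using (\ref{res}), we get $\mb Z(\theta)\bs\Delta\le\mb 0$. Lemma \ref{L3} applies, because $\Delta_q\le\max_kY_q(k)$. Hence $\bs\Delta=\mb 0$, and then $\mb d=\mb 0$ by (\ref{res}). The iterates converge, and by continuity their limit is an NE.

Finally, (\ref{env}) also holds when $\underline{\mb p}$ and $\bar{\mb p}$ are the entrywise minimum and maximum of two NE. Steps 2 and 3 then show that the two coincide.\qed

\medskip\noindent\textbf{Corollary \ref{Cor2}.}
Fix $\mathcal A$ and let $\lambda=\rho(\mb M(\mathcal A))$. By the Perron--Frobenius theorem, there is a nonzero $\bs\Delta\ge\mb 0$ with $\mb M(\mathcal A)\bs\Delta=\lambda\bs\Delta$. Define
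\begin{equation}\label{perron}
z_q(k)=\begin{cases}\Delta_q,&k\in\mathcal A_q,\\0,&k\notin\mathcal A_q,\end{cases}\qquad\mb Y(k)=\mb L(k)\mb z(k),
\qquad\text{so that}\quad\sum_{k\in\mathcal A_q}Y_q(k)=\lambda|\mathcal A_q|\Delta_q .
\end{equation}
H\"older's inequality gives $\lambda\|\mb z_q\|_s\le\|\mb Y_q\|_s$. Thus $\lambda\nrm{\mb z}\le\nrm{\mb Y}\le\max_k\|\mb L(k)\|_{s,\mb w}\nrm{\mb z}$, and $\lambda<1$. The last assertion follows from $\|\mb L\|\le\|\mb G\|/(1-\|\mb G\|)$.\qed

\section{Proof of Theorem \ref{T3} and Corollary \ref{Cor3}}\label{A4}

Adding a constant to all the $\nu_q(j)$ does not change the responses. We may therefore use arbitrary real noise levels and make them positive at the end.

\medskip\noindent\emph{Step 1: a strict violation.}
There is $t'\in(0,t]$ such that the matrices $t'\mb G(k)$ all have spectral radius less than one and give $\lambda\triangleq\rho(\mb M(\mathcal A))>1$ for some $\mathcal A$. To see this, let $\rho_0=\rho(\mb G(k_0))$ be the largest of the spectral radii. If $\rho_0\ge1$, take $t'=3/(4\rho_0)$ and all $\mathcal A_q=\{k_0\}$, which gives $\lambda=3$. If $\rho_0<1$, take $t'$ slightly larger than one, which multiplies every entry of $\mb L(k)$ by at least $t'$.

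We rename $t'\mb G(k)$ as $\mb G(k)$, so that $\mb G'(j)\ge\mb G(k)$ for $j\in J_k$. Take $\bs\Delta$, $\mb z$ and $\mb Y$ as in (\ref{perron}), and put $\mb d(k)=\mb z(k)+\mb Y(k)$. Then $\mb G(k)\mb d(k)=\mb Y(k)$.

Call user $q$ \emph{active} if $\mb d_q\ne\mb 0$. Active users exist, and by (\ref{perron}) each of them has $\mb Y_q\ne\mb 0$. For an active user, let
\[
a_q=\sum_kz_q(k),\qquad b_q=\sum_k(d_q(k)-\Delta_q)^+ .
\]
Then $b_q>a_q$. Indeed, $b_q\ge\lambda a_q>0$ if $\Delta_q>0$, and $b_q>0=a_q$ otherwise. Choose $m$ such that $m(b_q-a_q)/2>\max_kd_q(k)$ for all active $q$, and set $m_0=m+2Q$.

\medskip\noindent\emph{Step 2: a self-sustaining oscillation.}
Select $m$ \emph{working} carriers in each $J_k$. The \emph{core game} is played on these carriers by the active users, without masks, with
\[
B_q^0=m(a_q+b_q)/2,\qquad\nu_q(j)=\Delta_q-d_q(k)\quad(j\in J_k).
\]
We say that a working carrier $j\in J_k$ is \emph{low} at a given time if $p_r(j)=0$ for all active $r$. It is \emph{high} if $p_r(j)\ge d_r(k)$ for all active $r$. The interference $I$ at user $q$ is zero on a low carrier, and at least $Y_q(k)$ on a high one. At level $\mu$, user $q$ puts the power $(\mu-\Delta_q+d_q(k)-I)^+$ on $j$. Fix a working carrier $j\in J_k$ and consider two kinds of update.

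\begin{itemize}
\item All users read $j$ at a time when it was low, and every other working carrier at a time when it was high. At level $\Delta_q$, user $q$ puts $d_q(k)$ on $j$ and spends at most $ma_q+d_q(k)<B_q^0$ in total. The true level is higher, so $j$ becomes high.
\item All users read $j$ at a time when it was high, and every other working carrier at a time when it was low. At level $0$, user $q$ puts nothing on $j$, since $d_q(k)-Y_q(k)\le\Delta_q$. It spends at least $mb_q-d_q(k)>B_q^0$ in total. The true level is lower, so $j$ becomes low.
\end{itemize}

Suppose that, during some round of steps, every working carrier is low at one time and high at another. Then $2mN$ updates that read from this round form a new round with the same property. Repeating this forever gives a schedule with bounded delays. The iterates do not converge, since some $d_q(k)$ is positive.

\medskip\noindent\emph{Step 3: starting the oscillation.}
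It remains to embed the core game in the given channel and to obtain a first round from a single initial point. Choose distinct non-working carriers $j_q'$, for $q\in\Omega$, and $j_q$, for active $q$. We take $j_q$ in a set $J_k$ with $Y_q(k)>0$, so that $g'_{qr}(j_q)>0$ for some active $r\ne q$. An inactive user $q$ has budget one, mask two on $j'_q$ and zero masks elsewhere, and plays no further role.

For active $q$, let $V_q=m\sum_kd_q(k)$. Consider all the waterfilling problems on the working carriers in which an active user $q$ has budget $B_q^0$ or $B_q^0+V_q$, and each active interferer $r$ has powers in $[0,B_r^0+V_r]$. Their water levels lie in a bounded interval $[\mu_-,\mu_+]$. Give user $q$ the budget $B_q^0+V_q+U$, with $U$ chosen below, and the following data on the non-working carriers:
\[
\begin{array}{c|ccc}
&j_q&j_q'&\text{all others}\\\hline
\text{mask}&V_q&U&\infty\\
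\text{noise}&\mu_--V_q&\mu_--U&\mu_+
\end{array}
\]
At any level in $[\mu_-,\mu_+]$, the carriers in the last column get no power. The carrier $j_q'$, on which nobody else will transmit, gets $U$. The carrier $j_q$ gets $V_q$ if it is free of interference, and nothing if its interference is at least $\mu_+-\mu_-+V_q$.

At time $0$, let every active user spread its budget evenly over the carriers $j_q$ of the other active users. All working carriers are then low. If $U$ is large enough, the interference at user $q$ on $j_q$ exceeds $\mu_+-\mu_-+V_q$. In the first update, user $q$ therefore waterfills the amount $B_q^0+V_q$ over the interference-free working carriers. The level $\Delta_q$ would spend only $V_q$ on them, so all working carriers are high at time $1$.

From then on, the non-working carriers are read without delay. Each $j_q$ stays free of interference, so the working carriers follow the core game. Step 2 applies, with $\{0,1\}$ as the first round.\qed

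\medskip\noindent\textbf{Corollary \ref{Cor3}.}
Condition (\ref{C2}) is preserved when the gains decrease, so (i) follows from Theorem \ref{T2}.

For (ii), choose $N_0$, $t'$ and $t''$ with $t_{N_0}<t'<t''<t$. The matrices $t'\bs\Gamma(k/N_0)$ violate (\ref{C2}). Let $m_0$ be the integer that Theorem \ref{T3} provides for these matrices and the factor $t''/t'$. By continuity, the points $k/N_0$ have disjoint neighborhoods in $[0,1]$ on which $t\bs\Gamma(f)\ge t''\bs\Gamma(k/N_0)$. For all large $N$, each neighborhood contains $m_0$ sampling points, and (ii) follows.

By Theorem \ref{T2}, statement (ii) forces $t_N\le t$ for all large $N$ whenever $t>t^\star$. Hence $t_N\to t^\star$.\qed

\end{document}
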